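# The Worst-Case Running Time of Honey-Bees Policy Iteration at a Fixed Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honey-Bees Policy Iteration (HBPI) searches for an optimal policy of a discounted Markov decision process by random mutation and policy switching. Chang proved that it converges with probability one and left the rate open. We determine the rate for $n$ states and $k$ actions when each mating flight starts from a random policy, the local mutation probability is $c/n$, and the discount factor and the other parameters are fixed. With uniform action sampling, the worst-case expected number of iterations to reach an exactly optimal policy is $\Theta(n^2k\log\min\{n,k\})$ for all large $n$ and all $k\ge2$. If instead an optimal action is sampled with probability at least $\theta$ at every state, the expected number is $O(n^4/\theta)$, whatever the number of actions. We also show that, with uniform sampling and a local mutation probability of at least $1/n$ that exceeds neither $1/2$ nor the global one, the worst case is polynomial if and only if this probability is $O((\log n)/n)$.

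**Key words:** Convergence rate, Honey-bees optimization, Markov decision process, Policy iteration, Policy switching

## 1. Introduction

Marriage in Honey-Bees Optimization (MBO) is a metaheuristic of Abbass [1] modelled on the mating of a queen bee. Chang [2] proved that a refined version converges to the global optimum value; see also [15]. He then adapted it to discounted Markov decision processes (MDPs). The resulting algorithm, Honey-Bees Policy Iteration (HBPI), never minimizes over the action space. It mutates policies at random and combines them by policy switching [5]. Theorem 3.2 of [2] states that HBPI converges to the optimal value with probability one.

The proof of that theorem waits for one mutation to produce a whole optimal policy. With $n$ states, $k$ uniformly sampled actions and global mutation probability $P_g$, it gives a bound of order $(k/P_g)^n$ on the expected number of iterations, which is worse than enumerating the policies. The convergence rate is left open in [2]. For MBO on arbitrary cost functions no polynomial rate is possible, since the function may be constant except at one point. For HBPI the structure of the MDP can help.

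The related evolutionary methods of [6, 11] are also known to converge with probability one. The multi-policy methods of [3, 4] can be made as fast as policy iteration (PI), but only by including its full improvement step. For PI itself, Ye [16] proved a strongly polynomial bound at a fixed discount factor. After improvements by Hansen, Miltersen and Zwick [10] and by Scherrer [13], the bound at a fixed discount factor is $O(nk)$ iterations. Graur, Sidford and Tu [8] recently reduced this to $n$ times a polylogarithmic factor by combining PI with random policies and explicit elimination of actions. All these bounds concern algorithms that scan the available actions. We know of no earlier polynomial bound for HBPI and of no lower bound.

In this paper, we find the exact order of the running time of HBPI. Let flights start from random policies, let actions be sampled uniformly, let the local mutation probability be $P_l=c/n$, and fix the discount factor and the other parameters. Then, for all large $n$ and all $k\ge 2$, the worst-case expected number of iterations until the queen is optimal is
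$$\Theta\bigl(n^2k\log\min\{n,k\}\bigr).$$
The upper bound comes from an explicit estimate that holds for all parameter values and all action selection distributions. That estimate also gives a polynomial bound in which the number of actions does not appear. Finally, we locate the value of $P_l$ at which polynomial running time is lost.

The upper bound starts from the observation of [10, 13, 16] that a given action can matter only while the error lies in a bounded range of scales. Applied directly, this gives a bound quadratic in $k$. We obtain the factor $k\log k$ by charging the time spent at each scale to the rank of an action. We then replace $\log k$ by $\log n$ by showing that the actions that delay the algorithm form a monotone subsequence of the sampled actions. The lower bound shows that the remaining logarithm is real: states that have found good actions can be drawn back, again and again, to worse ones.

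The paper has the following plan. Section 2 describes the model and the algorithm. Section 3 contains the bounds and their proofs, and Section 4 concludes.

## 2. Honey-Bees Policy Iteration

### 2.1. PRELIMINARIES

Let $(X,A,P,C)$ be an MDP with $n=|X|$ states, $k=|A|\ge2$ actions, all admissible at every state, and discount factor $\gamma\in(0,1)$. For a policy $\pi:X\to A$, let $V^\pi(x)$ be its expected discounted cost from $x$. Put $V^*(x)=\min_\pi V^\pi(x)$ and
$$Q^\pi(x,a)=C(x,a)+\gamma\sum_{y}P(x,a)(y)V^\pi(y).$$
Define $Q^*$ in the same way from $V^*$. The *gap* of $a$ at $x$ is $g(x,a)=Q^*(x,a)-V^*(x)\ge0$. Every state has an action of gap zero, and such actions are called optimal.

For $U:X\to\mathbb R$, write $T_\pi U(x)=C(x,\pi(x))+\gamma\sum_yP(x,\pi(x))(y)U(y)$. This operator is a monotone contraction with fixed point $V^\pi$ [12]. Hence
$$T_\pi U\le U\quad\text{implies}\quad V^\pi\le T_\pi U\le U.\tag{1}$$

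Given a nonempty set $\Delta$ of policies, *policy switching* forms the policy $\mathrm{sw}\,\Delta$ that uses at each $x$ the action of some $\pi\in\Delta$ minimizing $V^\pi(x)$. Applying (1) to $U=\min_{\pi\in\Delta}V^\pi$ gives the result of [5]:
$$V^{\mathrm{sw}\,\Delta}\le V^\pi\quad\text{for all }\pi\in\Delta.\tag{2}$$

### 2.2. ALGORITHM DESCRIPTION

Fix an action selection distribution $\xi$ on $A$ with $\xi_{\min}=\min_a\xi(a)>0$. A *$p$-mutation* of a policy *resamples* each state independently with probability $p$. A resampled state receives a fresh action drawn from $\xi$, which may equal its old one.

The parameters of HBPI are probabilities $P_m,P_g,P_l\in(0,1)$, the number $j\ge1$ of broods, the spermatheca size $M\ge1$, the number $d\ge1$ of drones in a flight, and speeds $S(0),\dots,S(d-1)\in(0,1]$. In [2], $d$ and the speeds are determined by the queen's energy and speed schedules. Drones are compared by $J^\pi=\sum_x\delta(x)V^\pi(x)$ for an initial distribution $\delta$. Starting from an arbitrary queen $\pi_0$, the algorithm repeats the steps in Figure 1.

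> 1. **Mating flight.** Generate $\phi_{-1}$. For $i=0,\dots,d-1$, let the drone $\phi_i$ be a $P_g$-mutation of $\phi_{i-1}$ with probability $S(i)$ and a $P_l$-mutation otherwise. Store $\phi_i$ with probability $\min\{1,\exp((J^{\phi_{i-1}}-J^{\phi_i})/S(i))\}$. Keep only the best $M$ stored drones.
> 2. **Policy switching.** Let $\phi_e$ be the best stored drone. Select stored drones $\sigma_1,\dots,\sigma_j$ and put $\psi_i=\mathrm{sw}\{\sigma_i,\pi_m\}$.
> 3. **Policy mutation.** Independently for $i=1,\dots,j$, let the brood $\chi_i$ be a global ($P_g$-)mutation of $\psi_i$ with probability $P_m$ and a local ($P_l$-)mutation otherwise.
> 4. **New queen.** Put $\pi_{m+1}=\mathrm{sw}\{\pi_m,\ \mathrm{sw}\{\phi_e,\chi_1,\dots,\chi_j\}\}$.

*Figure 1.* Iteration $m$ of HBPI.

We settle the choices left free in [2] as follows. The actions of $\phi_{-1}$ are drawn independently from $\xi$. Some such convention is needed for a lower bound, since a flight could otherwise start at an optimal policy. If a flight stores no drone, its last drone is stored. Ties and the selection of the $\sigma_i$ are resolved by any fixed rule, possibly random, that depends only on the current iteration. The queens then form a time-homogeneous Markov chain.

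By (2),
$$V^{\pi_{m+1}}\le\min\{V^{\pi_m},V^{\chi_1},\dots,V^{\chi_j}\}.\tag{3}$$
The *running time* is $\tau=\min\{m:V^{\pi_m}=V^*\}$, and the queen is optimal from then on.

Put $R=d+j+1$. We may suppose that in every iteration $R$ independent actions are drawn from $\xi$ for each state, one for $\phi_{-1}$ and one for each mutation, whether or not they are used. Then
$$\pi_{m+1}(x)\text{ is either }\pi_m(x)\text{ or one of the }R\text{ actions drawn for }x\text{ in iteration }m.\tag{4}$$

## 3. Convergence Analysis

### 3.1. UPPER BOUND

Define
$$\eta=\frac{1-\gamma}{2},\qquad K=\Bigl\lceil\frac1\eta\ln\frac1\eta\Bigr\rceil,\qquad \lambda=1-P_l(1-\xi_{\min}),$$
$$q=(1-P_m)\min\{P_l,1-P_l\}\,\lambda^{n-1},\qquad b=\frac{nK}{q},\qquad \theta=\min_x\xi\{a:g(x,a)=0\}.$$

**THEOREM 3.1.** *Let $t^*$ be the least of the three integers*
$$\Bigl\lceil\frac{2b\,(1+\ln k)}{\xi_{\min}}\Bigr\rceil,\qquad\Bigl\lceil\frac{b\,(6400+4\ln(Rb))}{\xi_{\min}}\Bigr\rceil,\qquad\Bigl\lceil\frac{6400\,Rb^2}{\theta}\Bigr\rceil .$$
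*For every MDP and every $\pi_0$, we have $\Pr\{\tau>it^*\}\le2^{-i}$ for $i=1,2,\dots$, and $E[\tau]\le2t^*$.*

The proof uses two lemmas. The first says that HBPI performs a Bellman update at any given state with a certain probability.

**LEMMA 3.1.** *Condition on the history before iteration $m$, and let $x\in X$ and $\emptyset\ne B\subseteq A$. With probability at least $q\,\xi(B)$,*
$$V^{\pi_{m+1}}(x)\le\max_{a\in B}Q^{\pi_m}(x,a).$$

*Proof.* Condition also on $\psi=\psi_1$. By (2), $V^\psi\le V^{\pi_m}$, and so $Q^\psi\le Q^{\pi_m}$. By (3), it suffices to obtain $V^{\chi_1}(x)\le\max_{a\in B}Q^\psi(x,a)$. With probability at least $(1-P_m)\lambda^{n-1}$, the mutation producing $\chi_1$ is local and leaves the actions at all states other than $x$ unchanged. Condition on this event.

Suppose that $Q^\psi(x,a)\ge V^\psi(x)$ for some $a\in B$. With probability $1-P_l$ the state $x$ is not resampled. Then $\chi_1=\psi$ and the inequality holds.

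Otherwise $Q^\psi(x,a)<V^\psi(x)$ for all $a\in B$. With probability $P_l\,\xi(B)$ the state $x$ is resampled and receives some $a\in B$. Then $T_{\chi_1}V^\psi\le V^\psi$, and (1) gives $V^{\chi_1}(x)\le Q^\psi(x,a)$. □

The second lemma is the standard first-moment estimate for monotone subsequences (see [9]).

**LEMMA 3.2.** *Fix $x$ and a set $F\subseteq A$ with $\xi(F)\le u$. Draw $N$ actions independently from $\xi$. Let $D$ be the greatest length of a subsequence that lies in $F$ and has strictly decreasing gaps at $x$. Then $E[D]\le4\sqrt{Nu}+1$.*

*Proof.* By exchangeability, $\nu$ given draws form such a subsequence with probability at most $u^\nu/\nu!$. Therefore
$$\Pr\{D\ge\nu\}\le\binom N\nu\frac{u^\nu}{\nu!}\le\Bigl(\frac{e^2Nu}{\nu^2}\Bigr)^\nu,$$
which is at most $2^{-\nu}$ when $\nu\ge e\sqrt{2Nu}$. Sum over $\nu\ge1$ and use $e\sqrt2<4$. □

*Proof of Theorem 3.1.* Put $f_m=V^{\pi_m}-V^*$ and $L_m=\max_xf_m(x)$. By (3), $f_m(x)$ is nonincreasing in $m$. Since $Q^{\pi_m}(x,a)-V^*(x)=g(x,a)+\gamma\sum_yP(x,a)(y)f_m(y)$, we have
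$$g(x,a)\le Q^{\pi_m}(x,a)-V^*(x)\le g(x,a)+\gamma L_m.\tag{5}$$
For $a=\pi_m(x)$, the middle term is $f_m(x)$.

*Step 1: Phases.* Let $m_0=0$. If $L^{(i)}:=L_{m_i}$ is positive, phase $i$ starts at $m_i$ and ends at the first time $m_{i+1}$ with $L_{m_{i+1}}\le(1-\eta)L^{(i)}$. Define
$$B_i(x)=\{a:g(x,a)\le\eta L^{(i)}\},$$
so that $\xi(B_i(x))\ge\theta$. Call $x$ *active* in phase $i$ if $\pi_{m_i}(x)\notin B_i(x)$.

Note that $\gamma+\eta=1-\eta$. By (5), an inactive state already satisfies $f_{m_i}(x)\le(1-\eta)L^{(i)}$. For an active state, Lemma 3.1 and (5) show that each iteration $m\ge m_i$ gives $f_{m+1}(x)\le(1-\eta)L^{(i)}$ with conditional probability at least $q\,\xi(B_i(x))$. Once this inequality holds, it persists. The conditional expected length of the phase is therefore at most the sum of $1/(q\,\xi(B_i(x)))$ over the active states. For any integer $t\ge1$ it follows that
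$$E[\min\{\tau,t\}]\le\frac1q\sum_xE[W_x],\qquad W_x=\sum_{i:\ m_i<t,\ x\text{ active in phase }i}\frac1{\xi(B_i(x))}.\tag{6}$$

Call $I_i=(\eta L^{(i)},L^{(i)}]$ the *window* of phase $i$. Since $(1-\eta)^K\le\eta$, the window $I_{i'}$ lies entirely below $I_i$ whenever $i'\ge i+K$. In particular, any number lies in at most $K$ windows. By (5), if $x$ is active in phase $i$, then $g(x,\pi_{m_i}(x))\in I_i$.

*Step 2: Counting by rank.* Fix $x$ and list its $k$ gaps in nondecreasing order. Suppose that $x$ is active in phase $i$ and $|B_i(x)|=r$. The $(r+1)$th gap exceeds $\eta L^{(i)}$ and is at most $g(x,\pi_{m_i}(x))$, so it lies in $I_i$. Thus each $r$ occurs in at most $K$ terms of $W_x$, and each such term is at most $1/(r\xi_{\min})$. Hence
$$W_x\le K(1+\ln k)/\xi_{\min}.\tag{7}$$
In the same way, for $v\ge\xi_{\min}$, the terms with $\xi(B_i(x))<v$ sum to at most
$$K\bigl(1+\ln(v/\xi_{\min})\bigr)/\xi_{\min}.\tag{8}$$

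*Step 3: Counting by monotone subsequences.* For $u>0$, let $N(u)$ be the number of terms of $W_x$ with $\xi(B_i(x))<u$. Let $G$ be the least number with $\xi\{a:g(x,a)\le G\}\ge u$, with $G=\infty$ if $u>1$. The set $F=\{a:g(x,a)<G\}$ is nonrandom and has $\xi(F)<u$.

Every phase counted by $N(u)$ has $\eta L^{(i)}<G$. At most $K$ of them have $L^{(i)}\ge G$, because then $G\in I_i$. In each of the other $N'$ phases, $\pi_{m_i}(x)\in F$. Among these, take the first, the $(K+1)$th, the $(2K+1)$th, and so on. Their windows are disjoint and descending, so the corresponding $\lceil N'/K\rceil$ actions $\pi_{m_i}(x)$ have strictly decreasing gaps.

Each of these actions after the first differs from its predecessor. By (4), it was drawn for $x$ between the starts of the two phases. These actions therefore form a subsequence of the $Rt$ actions drawn for $x$ in the first $t$ iterations. With $D$ as in Lemma 3.2, we get $N'\le K(D+1)$, and so
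$$E[N(u)]\le K\bigl(4\sqrt{Rtu}+3\bigr).$$
For $v>0$, group the terms of $W_x$ with $\xi(B_i(x))\ge v$ according to the interval $[2^\nu v,2^{\nu+1}v)$ that contains $\xi(B_i(x))$. Their expected sum is at most
$$\sum_{\nu\ge0}\frac{E[N(2^{\nu+1}v)]}{2^\nu v}\le K\Bigl(20\sqrt{\frac{Rt}{v}}+\frac6v\Bigr).\tag{9}$$

*Step 4: The three bounds.* We check that $E[\min\{\tau,t\}]\le t/2$ when $t$ is any of the three integers in the theorem. For the first, this follows from (6) and (7).

For the second, take $v=Rb\,\xi_{\min}$ and note that $b\ge1$. By (6), (8) and (9),
$$E[\min\{\tau,t\}]\le\frac{b\,(7+\ln(Rb))}{\xi_{\min}}+20\sqrt{\frac{bt}{\xi_{\min}}}\le\frac t4+\frac t4 .$$

For the third, take $v=\theta$. No term has $\xi(B_i(x))<\theta$, so
$$E[\min\{\tau,t\}]\le20\,b\sqrt{\frac{Rt}{\theta}}+\frac{6b}{\theta}\le\frac t4+\frac t4 .$$

Thus $\Pr\{\tau>t^*\}\le1/2$ for every initial queen. The Markov property gives the tail bound, and summing it gives $E[\tau]\le2t^*$. □

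If $P_l=c/n\le1/2$, then $\lambda^{n-1}\ge(1-c/n)^n\ge4^{-c}$, so that $b=O(n^2K)$. This gives the following.

**COROLLARY 3.1.** *Fix $c>0$, $P_m$, $j$ and $d$, and let $P_l=c/n\le1/2$. For every $\xi$,*
$$E[\tau]=O(n^4K^2/\theta).$$
*For uniform $\xi$,*
$$E[\tau]=O\bigl(n^2kK\log\min\{k,nK\}\bigr).$$
*The implied constants depend only on $c$, $P_m$, $j$ and $d$.*

REMARK 1. Theorem 3.1 contains Theorem 3.2 of [2], under the conventions of Section 2.2. Its first bound does not use (4), so it holds however $\phi_{-1}$ is generated. An iteration requires $O(R)$ policy evaluations and $nR$ samples from $\xi$. For fixed $\theta$ and $\gamma$, HBPI therefore reaches an optimal policy with an expected number of evaluations and samples that is polynomial in $n$ and independent of $k$. It does not certify optimality, but the tail bound says when to stop for a prescribed failure probability.

REMARK 2. The proof uses only the Markov property, monotonicity of the values, Lemma 3.1 and (4). These also hold, with uniform $\xi$, $q=1/n$ and $R=1$, for the method that tries a uniformly random pair $(x,a)$ and switches if it is improving. The accepted steps of that method are the pivots of the Random-Edge simplex rule. Random-Edge therefore makes $O(n^2kK\log\min\{k,nK\})$ pivots in expectation. This is within the logarithmic factor of Scherrer's bound [13] for the rule that switches the pair of greatest advantage.

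### 3.2. A FAMILY OF HARD PROBLEMS

For the rest of Section 3, $\xi$ is uniform and $A=\{0,\dots,k-1\}$. A *height function* $h$ has $h(x,0)=0$ for all $x$ and assigns distinct positive integers to the pairs $(x,a)$ with $a\ne0$. The height of a policy is $h(\pi)=\max_xh(x,\pi(x))$.

The next construction uses widely separated costs, an idea familiar from the analysis of evolutionary algorithms on linear functions [7]. The transitions are chosen so that, among policies of equal height, every state prefers the larger action.

**LEMMA 3.3.** *For every $\gamma\in(0,1)$ and every height function, there is an MDP with discount factor $\gamma$ in which the zero policy is the only optimal policy and, for every nonempty $\Delta$, the policy $\mathrm{sw}\,\Delta$ is the pointwise maximum of the policies of least height in $\Delta$.*

*Proof.* Put $w_a=\gamma2^{-a-1}$ and $p_a=\dfrac{(1-\gamma)w_a}{\gamma(1-w_a)}\in(0,1)$. Under action $a$, the process jumps to a uniformly random state with probability $p_a$ and otherwise stays where it is. For a large number $\Lambda$, let $\tilde C(x,0)=0$ and $\tilde C(x,a)=\Lambda^{h(x,a)}$ for $a\neq0$. Set $C(x,a)=(1-\gamma+\gamma p_a)\tilde C(x,a)$.

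Write a bar for an average over states under $\pi$. The equation $V^\pi=T_\pi V^\pi$ becomes
$$V^\pi(x)=\tilde C(x,\pi(x))+w_{\pi(x)}\overline{V},\qquad \overline V=\frac{\overline{\tilde C}}{1-\overline w},\qquad 0<\overline w<\tfrac12 .$$
The zero policy has value zero. If $h(\pi)>0$, exactly one state attains $h(\pi)$, and
$$\lim_{\Lambda\to\infty}\Lambda^{-h(\pi)}V^\pi(x)=\mathbf 1\{h(x,\pi(x))=h(\pi)\}+\frac{w_{\pi(x)}}{n(1-\overline w)}>0 .$$
There are finitely many policies, so for large $\Lambda$ the following statements hold for all $\pi,\pi'$ and $x$.

(a) If $h(\pi)<h(\pi')$, then $V^\pi(x)<V^{\pi'}(x)$.

(b) If $h(\pi)=h(\pi')$ and $\pi(x)>\pi'(x)$, then $V^\pi(x)<V^{\pi'}(x)$.

For (b), both policies use the unique pair of their common height, so that pair is not at $x$ and both indicators vanish. Moreover $w_{\pi(x)}/(1-\overline w)<2w_{\pi(x)}\le w_{\pi'(x)}$. The lemma follows from (a) and (b). □

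A pointwise maximum of policies of equal height has that same height. Consequently, on these MDPs,
$$\pi_{m+1}\text{ is the pointwise maximum of the policies of least height among }\pi_m,\phi_e,\chi_1,\dots,\chi_j.\tag{10}$$
Also, every drone is uniformly distributed over all policies, because $\phi_{-1}$ is uniform and mutation preserves the uniform distribution.

### 3.3. MATCHING LOWER BOUND

**THEOREM 3.2.** *Fix $c>0$, $P_m$, $P_g$, $j$ and $d$. Let $\xi$ be uniform and $P_l=c/n$. There is a constant $c'>0$ such that, for every $\gamma\in(0,1)$, all large $n$ and every $k\ge2$, some MDP with $n$ states, $k$ actions and discount factor $\gamma$, and some $\pi_0$, satisfy*
$$\Pr\{\tau\ge c'n^2k\ln\min\{n,k\}\}=1-o(1).$$
*Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$ and $\gamma$.*

*Proof.* Write $p=c/n$ and assume $p\le1/2$. Put $\kappa=(1-P_m)4^{-c}$, so that $(1-P_m)(1-p)^{n-1}\ge\kappa$. Choose a constant $\varepsilon\in(0,1/4]$ with
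$$\frac{2j}{\kappa}\bigl(e^{2\varepsilon jc}-1\bigr)\le2^{1/16}-1.\tag{11}$$
Let $s=\lfloor\varepsilon n\rfloor$ and $r=\min\{k-1,\lfloor\sqrt n\rfloor\}$.

Take disjoint sets $X_0,X_1$ of $s$ states each, and write $X_\ell$ for $X_{\ell\bmod2}$. The other states, at least $n/2$ in number, are *passive*. For $1\le\ell\le r$, give the pairs $(x,\ell)$ with $x\in X_\ell$ the heights $(\ell-1)s+1,\dots,\ell s$. Give all remaining pairs with $a\ne0$ distinct heights above $rs$. Use the MDP of Lemma 3.3, and let $\pi_0$ equal $r$ on $X_r$ and $0$ elsewhere.

Call a policy *viable* if its height is at most $rs$. A viable policy plays $0$ at every passive state and plays actions at most $r$ elsewhere. Every queen is viable.

*Step 1: Drones and global mutations.* The probability that some drone of a given iteration is viable is at most $dk^{-n/2}\le d\,2^{1-n/2}/k$. If none is viable, then $\psi_i=\pi_m$ for all $i$, and $\phi_e$ has no effect in (10).

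A global mutation of $\pi_m$ can produce a viable policy other than $\pi_m$ only if every passive state keeps action $0$ and some state of $X_0\cup X_1$ is resampled to an action at most $r$. This has probability at most $(1-P_g/2)^{n/2}\cdot2s(r+1)/k$.

We can therefore couple HBPI with the following *reduced process*. In each iteration, form $j$ independent $p$-mutations of the queen, called broods, and discard each independently with probability $P_m$. The new queen is the pointwise maximum of the policies of least height among the old queen and the retained broods. In each iteration the coupling fails with probability at most $k^{-1}e^{-\Omega(n)}$. Steps 2 and 3 concern the reduced process.

*Step 2: Rounds and drops.* *Round $\ell$* consists of the iterations $m$ with $(\ell-1)s<h(\pi_m)\le\ell s$. In such an iteration, the *carrier* is the state that attains $h(\pi_m)$. It lies in $X_\ell$ and plays $\ell$. An iteration is a *drop* if it lowers the queen's height. A round contains at most $s$ drops.

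In round $\ell$, the queen's actions are at most $\ell$ on $X_\ell$ and at most $\ell-1$ on $X_{\ell-1}$. An iteration that is not a drop can only increase actions. So a state of $X_\ell$ playing $\ell$, or a state of $X_{\ell-1}$ playing $\ell-1$, can lose that action only in a drop in which it is resampled. Call a state of $X_0\cup X_1$ *disturbed* if, in some drop of the round, it is resampled in some brood and is not the carrier.

All probabilities in the rest of this step are conditional on the past. A drop requires the event $\mathcal A$ that in some brood the carrier is resampled to an action below $\ell$. Conversely, the carrier has $\lceil\ell/2\rceil$ actions of lower height, counting $0$. A drop occurs if the first brood is retained, resamples only the carrier, and gives it one of these actions. Hence
$$\frac{\kappa p\ell}{2k}\le\Pr\{\text{drop}\}\le\Pr\{\mathcal A\}\le\frac{jp\ell}{k}.\tag{12}$$
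In particular, every round ends almost surely.

*Step 3: One round.* Say that round $\ell$ *starts well* if at its start at least $s/2$ states of $X_\ell$ play $\ell$. Round $r$ starts well. Put
$$t_\ell=\Bigl\lfloor\frac{sk}{24jp\ell}\Bigr\rfloor,$$
which is at least $sk/(48jp\ell)$ for large $n$. Condition on any history up to the start of round $\ell$, and consider three events.

(i) *Fewer than $s/8$ states are disturbed in the round.* In a given iteration, let $Z$ count the states of $X_0\cup X_1$, other than the carrier, that are resampled in some brood. Given the past, $Z$ is independent of $\mathcal A$, and $E[2^Z]\le(1+jp)^{2s}\le e^{2\varepsilon jc}$. By (11) and (12),
$$E\bigl[(2^Z-1)\mathbf 1_{\rm drop}\bigr]\le\Pr\{\mathcal A\}\bigl(e^{2\varepsilon jc}-1\bigr)\le(2^{1/16}-1)\Pr\{\text{drop}\}.$$
Thus the running product of the factors $2^{(Z-1/16)\mathbf 1_{\rm drop}}$ over the round is a nonnegative supermartingale. If at least $s/8$ states are disturbed, its final value is at least $2^{s/8-s/16}$. So (i) fails with probability at most $2^{-s/16}$.

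(ii) *Fewer than $s/4$ drops of the round occur in the first $t_\ell$ iterations from its start.* With $\nu=\lceil s/4\rceil$, (12) bounds the failure probability by
$$\binom{t_\ell}{\nu}\Bigl(\frac{jp\ell}{k}\Bigr)^\nu\le\Bigl(\frac e6\Bigr)^\nu\le2^{-s/4}.$$

(iii) *If $\ell\ge2$, then for every $y\in X_{\ell-1}$ there is one of those $t_\ell$ iterations in which the first brood is retained, resamples only $y$, and gives it action $\ell-1$.* For a given $y$ and a given iteration, the probability is at least $\kappa p/k$. Since $\ell\le\sqrt n$, (iii) fails with probability at most
$$s\exp(-\kappa pt_\ell/k)\le s\exp\bigl(-\kappa s/(48j\sqrt n)\bigr).$$

Suppose that the round starts well and that (i)–(iii) hold. After the round, no state plays $\ell$. Each state that played $\ell$ at the start was therefore disturbed or was the carrier in a drop. By (i), the round has more than $s/4$ drops. By (ii), it lasts more than $t_\ell$ iterations.

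Now let $\ell\ge2$, and let $y\in X_{\ell-1}$ be undisturbed. The iteration that (iii) supplies for $y$ belongs to the round. It is not a drop, because $y$ is resampled in it. Its first brood has the same height as the queen, so $y$ acquires action $\ell-1$. Being undisturbed, $y$ still plays $\ell-1$ when the round ends. Hence round $\ell-1$ follows and starts well.

*Step 4: All rounds.* There are $r\le\sqrt n$ rounds. With probability $1-o(1)$, all of them start well and satisfy (i)–(iii). The reduced process then needs more than $t=\sum_{\ell\le r}t_\ell$ iterations. Since $r+1\ge\min\{k,\sqrt n\}$ and $s\ge\varepsilon n/2$ for large $n$,
$$t\ge\frac{sk}{48jp}\ln(r+1)\ge\frac{\varepsilon}{192jc}\,n^2k\ln\min\{n,k\}.$$
On the other hand $t=O(n^2k\log n)$, so by Step 1 the coupling survives $t$ iterations with probability $1-o(1)$. None of these estimates depends on $\gamma$, and all are uniform in $k$. □

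Let $\mathcal T(n,k)$ be the supremum of $E[\tau]$ over all MDPs with $n$ states, $k$ actions and discount factor $\gamma$, and over all initial queens. Corollary 3.1 and Theorem 3.2 together give the main result.

**COROLLARY 3.2.** *Fix $\gamma$, $c>0$, $P_m$, $P_g$, $j$ and $d$. Let $\xi$ be uniform and $P_l=c/n$. Then, for all large $n$ and uniformly in $k\ge2$,*
$$\mathcal T(n,k)=\Theta\bigl(n^2k\log\min\{n,k\}\bigr).$$

### 3.4. THE LOCAL MUTATION PROBABILITY

The guidance in [2] is that $P_l$ should be close to zero. The next theorem says how close it must be.

**THEOREM 3.3.** *Fix $\gamma$, $P_m$, $P_g$, $j$ and $d$. Let $\xi$ be uniform, and let $P_l=P_l(n)$ satisfy $1/n\le P_l\le\min\{1/2,P_g\}$. With $\lambda=1-P_l(1-1/k)$,*
$$\frac{k\,\lambda^{-(n-1)}}{d+j}\le\mathcal T(n,k)\le O\bigl(n^3k\,\lambda^{-(n-1)}\bigr).$$
*In particular, $\mathcal T(n,k)$ is bounded by a polynomial in $n$ and $k$ if and only if $P_l=O((\log n)/n)$.*

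*Proof.* Here $b=O(n^2\lambda^{-(n-1)})$. Since $\lambda\ge1/2$, we have $\ln(Rb)=O(n)$. The second bound of Theorem 3.1 gives the upper estimate.

For the lower estimate, apply Lemma 3.3 to any height function with $h(z,1)=1$ for some state $z$. Let $\pi_0$ be the unique policy of height $1$. By (10), the queen remains $\pi_0$ until some drone or brood is the zero policy.

A given drone is the zero policy with probability $k^{-n}\le\lambda^{n-1}/k$. If no drone is, then every $\psi_i$ equals $\pi_0$. A $p$-mutation of $\pi_0$ with $p\in\{P_l,P_g\}$ is the zero policy with probability
$$\frac pk\bigl(1-p(1-1/k)\bigr)^{n-1}\le\frac{\lambda^{n-1}}k .$$
So each iteration succeeds with conditional probability at most $(d+j)\lambda^{n-1}/k$, which gives the lower estimate.

The last assertion follows from $P_l/2\le-\ln\lambda\le2P_l$. □

REMARK. In this range, any constant $P_l$ gives a worst-case running time exponential in $n$. The threshold $(\log n)/n$ is the same as the one Witt [14] found for the (1+1) evolutionary algorithm on linear functions.

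## 4. Conclusion

We have replaced the asymptotic convergence theorem for HBPI by explicit finite-time bounds. At a fixed discount factor, with random starting drones, uniform sampling, local mutation probability $c/n$ and the other parameters fixed, the worst-case expected running time has exact order $n^2k\log\min\{n,k\}$. For general sampling, it is bounded by a polynomial in $n$ and the reciprocal of the probability of drawing an optimal action.

Two questions remain. Our upper bounds grow with $1/(1-\gamma)$ and our lower bound does not, so the true dependence on the discount factor is undetermined. We also have not shown that the exponent in the bound $O(n^4/\theta)$ is best possible. Finally, the results concern HBPI, which works only with sampled policies and their values. They do not claim that it is faster than exact solvers that read the whole model, such as those of [8].
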